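# FORECASTS THAT CENSOR THEIR OWN OUTCOMES: VERIFICATION VS. ANTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A demand forecast that sets an order also sets the level at which demand is censored. Standard censored scores avoid this problem by assuming an independent threshold. We ask what can be elicited from sales alone. For affine protocols with bounded requests, the verifiable part of the demand law ends exactly at the limit of the spiral-down dynamics, in which sales are repeatedly mistaken for demand. For a general continuous order rule, a proper score can identify the order and the whole law of sales if and only if the rule is nonanticipating, in the sense of a stopping time. The construction needs no convexity, monotonicity, or smoothness. We also determine the strength of the resulting incentives. For scores in $[0,1]$ and the worst $L$-Lipschitz nonanticipating rule, the best guaranteed penalty for an error of size $\eta$ is $\exp(-\Theta(L\log^2(1/\eta)))$ as $\eta\to0$. The penalty is polynomial in $\eta$ for quasiconvex rules, and an uncensored audit makes it at least linear.

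## 1 INTRODUCTION

A forecast used to stock an item determines both a decision and the evidence against which it is judged. Anonymous (2026) studies protocols in which a scored forecast and a bounded request jointly set a plan. Its main results assume an audit whose law does not depend on either message. Its Appendices B.2 and F.5 explain why: when the plan moves the censoring threshold, the log score can reward a forecaster for selecting an easier experiment. The failure of one score leaves open whether another could succeed. Our question is which protocols can do without the audit, and how much of a forecast the others can still verify.

**Running example.** Let demand be uniform on $[40,160]$, and let the order lie within ten units of the reported mean. A truthful forecaster can order $110$, and sales then reveal all demand below $110$. One might expect to elicit the demand law on that range. The verifiable range in fact ends at $40+\sqrt{2400}\approx89$. Under every truthful sales-based score, the forecaster can truncate its forecast just above this level, and so report a mean near $79$, at no cost. The same level is the limit of the orders $110,\ 99.6,\ 94.8,\dots$ placed by a planner who adds ten units to mean sales. If the rule instead orders the reported *median* plus ten, the order is again $110$, and the whole range below it is verifiable.

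**Contributions.** First, we show that spiral-down limits every proper score, and we obtain the exact verifiable range of an affine protocol as a function of its authority (Theorems 4.1 and 4.2). Second, we characterize the continuous rules whose sales law can be fully elicited. They are the stopping times along the demand axis (Theorem 5.2). Third, we find the worst-case strength of bounded incentives. It decays faster than every power of the error, even for monotone Lipschitz rules, while quasiconvexity restores a polynomial rate (Theorem 6.1 and Proposition 6.2).

## 2 RELATED WORK

**Censored and weighted scores.** Proper scores are available for a fixed region of outcomes (Holzmann & Klar, 2017; de Punder et al., 2026), a fixed censoring horizon (Taggart et al., 2026), and independent random censoring (Jonkers et al., 2026). The closest results with a forecast-dependent threshold concern quantiles. Gneiting & Ranjan (2011) weight the continuous ranked probability score (CRPS) by quantile level. Fissler et al. (2024, Theorem 5.3) elicit a quantile jointly with a functional of the tail beyond it. These constructions essentially settle the rule that orders a fixed quantile. Here we treat arbitrary continuous rules, prove a converse, and obtain matching bounds on incentive strength.

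**Reports that select their own verification.** When each action reveals only its own outcome, deterministic decisions preclude strict propriety (Othman & Sandholm, 2010). Full-support randomization restores it (Chen et al., 2014). A principal who follows the expert's recommendation can elicit only its expected utility (Oesterheld & Conitzer, 2020). Censoring differs because a larger order reveals everything that a smaller one does. Our construction uses this nesting, together with two standard tools: tangent scores (Savage, 1971) and the convexity of $\|x\|^2-\operatorname{dist}(x,A)^2$ for an arbitrary set $A$ (Asplund, 1969).

**Inventory feedback and incentives.** Cooper et al. (2006) analyze spiral-down as a failure of learning when a planner ignores the effect of its controls on its data. Chu & Lai (2013) study sales contracts under censored demand. In our setting spiral-down constrains a one-period problem with a forecaster who knows the demand law.

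## 3 SETTING: REPORTS, ORDERS, AND SALES

### 3.1 Information and scores

The forecaster privately knows the law $p$ of demand $R\in[0,1]$ and reports a law $q$. Both range over the set $\mathcal P$ of all Borel laws on $[0,1]$. The principal commits to an *order rule* $y:\mathcal P\to[0,1]$ and observes only the sales $Z=\min\{R,y(q)\}$.

Write $F_p(s)=\Pr_p(R<s)$ and $\|f\|_t^2=\int_0^tf^2$, and let $p\wedge t$ be the law of $\min\{R,t\}$. Since $F_p$ is left-continuous, $p\wedge t=q\wedge t$ holds exactly when $\|F_p-F_q\|_t=0$. Continuity refers to the Lévy metric
$$d(p,q)=\inf\{\varepsilon>0:F_p(s-\varepsilon)-\varepsilon\le F_q(s)\le F_p(s+\varepsilon)+\varepsilon\text{ for all }s\in\mathbb R\},$$
which metrizes weak convergence. A rule is *monotone* if it is nondecreasing in first-order stochastic dominance.

A *sales score* is a loss $S(q,Z)$ that is bounded and Borel in $Z$ for each report. Define
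$$\bar S(q,p)=\mathbb E_pS(q,\min\{R,y(q)\}),\qquad H(p)=\bar S(p,p),\qquad D(p,q)=\bar S(q,p)-H(p).\tag{1}$$
The score is *proper* if $D\ge0$. In that case $H$ is a minimum of affine functions and is therefore concave. A proper score is *identifying* if
$$D(p,q)=0\quad\Longrightarrow\quad y(q)=y(p)\ \text{ and }\ q\wedge y(p)=p\wedge y(p).\tag{2}$$

**Operational preferences.** Suppose the forecaster also bears a known bounded cost $v_0(y,Z)+v_1(R)$. Holding costs, stockout charges, and linear lost-sales penalties all have this form. The term $v_1$ does not affect incentives, and $S+v_0$ is again a sales score. Our results therefore apply to the net loss, with $v_0$ compensated as in Boutilier (2012).

### 3.2 Pooling

**Lemma 3.1 (Pooling).** *Let $S$ be proper. If $p\wedge t=q\wedge t$ and $y(p),y(q)\le t$, then $H(p)=H(q)$ and $D(p,q)=0$.*

*Proof.* Under either report, the two types generate the same law of sales. Hence $H(p)\le\bar S(q,p)=H(q)\le\bar S(p,q)=H(p)$. □

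Thus (2) is the strongest form of strictness that sales allow.

## 4 AUTHORITY AND THE VERIFIABLE RANGE

### 4.1 The spiral-down limit

For a monotone rule and a type $p$, set
$$s_0=1,\qquad s_{k+1}=y(p\wedge s_k).\tag{3}$$
Each order treats the preceding law of sales as the law of demand. By monotonicity the sequence is nonincreasing. Call its limit $h^+(p)$.

**Theorem 4.1 (Truncation above the limit is free).** *For a monotone rule, every proper sales score satisfies $D(p,p\wedge s)=0$ for all $s\in(h^+(p),1]$. The truncated report orders at most $s$.*

*Proof.* Lemma 3.1 applies to $p\wedge s_k$ and $p\wedge s_{k+1}$ at level $s_{k+1}$. Hence $H(p\wedge s_k)=H(p)$ for all $k$. Choose $k$ with $s_{k+1}\le s\le s_k$. Then $y(p\wedge s)\le y(p\wedge s_k)\le s$, so the lemma at level $s$ gives $H(p\wedge s)=H(p)$. Finally, $\bar S(p\wedge s,p)=H(p\wedge s)$ because this report orders at most $s$. □

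### 4.2 An exact authority threshold

Let $\mu(q)$ be the reported mean. We apply the two-channel protocol of Anonymous (2026) to this mean:
$$y=\iota\mu(q)+(1-\iota)\bar v+\beta w,\qquad|\beta w|\le B,\tag{4}$$
clipped to $[0,1]$. Here $\iota\in(0,1]$ is report influence, $\bar v$ is a benchmark, $w$ is the request, $\beta>0$ is its leverage, and $B$ is the authority radius. A score may now depend on $(q,w,Z)$. It is *truthful* if every type has an optimal message with $q=p$.

Assume $b:=(1-\iota)\bar v+B>0$, and put
$$\psi_t(p)=b+\iota\,\mathbb E_p\min\{R,t\}-t.$$
This function is concave in $t$ and positive at zero, so it has at most one zero in $[0,1]$. Let $h(p)$ be that zero, or $1$ if there is none.

**Theorem 4.2 (Verifiable range of an affine protocol).**

*(i) Under some truthful score, every optimal report satisfies $q\wedge h(p)=p\wedge h(p)$.*

*(ii) Under every truthful score and for every $s\in(h(p),1]$, the report $p\wedge s$ is optimal for all types that agree with $p$ below $s$.*

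*Proof.* The largest feasible order is $\bar y(q)=\min\{1,b+\iota\mu(q)\}$, and it is at least $h(q)$.

For (i), charge a large constant whenever the order is below $h(q)$. Otherwise charge
$$S(q,Z)=\int_0^{h(q)}\Big[\psi_t(q)^2-2\psi_t(q)\big(b+\iota\min\{Z,t\}-t\big)\Big]dt.$$
With $u=\psi_t(p)$ and $v=\psi_t(q)_+$, the regret is the integral over $[0,1]$ of $v^2-2uv+u_+^2\ge(v-u_+)^2$. Zero regret forces $\mathbb E_q\min\{R,t\}=\mathbb E_p\min\{R,t\}$ for all $t\le h(p)$. Differentiating in $t$ proves (i).

For (ii), attach to each report $q$ a request that type $q$ finds optimal when reporting truthfully. This defines a proper sales score for the monotone rule $\bar y$, since sales at a smaller order are a function of sales at $\bar y$. The limit of (3) is a fixed point of $t\mapsto\bar y(p\wedge t)$, and the only fixed point is $h(p)$. A type agreeing with $p$ below $s$ has the same value of $h$. Apply Theorem 4.1 to that type. □

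For a report-anchored band ($\iota=1$), the law below a level $t$ is therefore verifiable exactly when
$$B\ \ge\ \mathbb E_p(t-R)_+.\tag{5}$$
Merely observing demand below $t$ requires $B\ge t-\mu(p)$. Verification requires additional authority equal to the expected lost sales $\mathbb E_p(R-t)_+$. In the running example, (5) reads $10\ge(t-40)^2/240$. At $B=0$, sequence (3) converges to the bottom of the support, so every truncation above that point is free.

Bounded plan-centered noise does not remove the obstruction. If the threshold is $y+\xi$ with independent $|\xi|\le\bar\xi$, averaging the score over $\xi$ shows that (ii) holds with $B+\bar\xi$ in place of $B$.

## 5 A STOPPING-TIME CHARACTERIZATION OF VERIFIABILITY

Call a rule *nonanticipating* if, for all $p,q$ and $t\le1$,
$$y(p)<t\ \text{ and }\ q\wedge t=p\wedge t\quad\Longrightarrow\quad y(q)=y(p).\tag{N}$$
Such a rule reads the distribution function from left to right and stops at the order. Quantiles with a nonnegative buffer satisfy (N), as do targets for expected leftover stock. So does the median plus a positive multiple of its distance from the lower quartile. The mean plus a buffer $B<1$ does not.

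### 5.1 Scores built in stages

Fix a grid $0=t_0<t_1<\dots<t_m\le1$ and a tolerance $\delta\in(0,1/3]$. Call a law $a$ *safe* if, for each $j\ge1$,
$$d(a,a')\le t_j-t_{j-1}+3\delta\quad\Longrightarrow\quad y(a')\ge t_j.\tag{6}$$

**Lemma 5.1 (Staged score).** *For every nonanticipating rule there is a proper sales score with values in $[0,1]$ such that*
$$D(p,q)\ \ge\ \delta^{8m}\,\|F_p-F_q\|_{t_m}^2\qquad\text{whenever $p$ or $q$ is safe}.\tag{7}$$

The score lets the forecaster choose how far up the grid to bet. A further step is profitable only when its belief resembles a safe law up to that step. Condition (N) then ensures that the order is large enough to settle the bet. The penalty for straying from the safe laws would by itself destroy propriety, and a quadratic score at the preceding step repairs it. Appendix A gives the proof.

### 5.2 A necessary and sufficient condition

**Theorem 5.2 (Rules that need no audit).** *A continuous order rule admits an identifying sales score if and only if it is nonanticipating. Sufficiency needs only lower semicontinuity, and the score can be taken in $[0,1]$. Necessity needs only continuity along mixtures of two laws.*

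*Proof.* For necessity, let $y(p)<t$ and $q\wedge t=p\wedge t$, and put $p_\lambda=(1-\lambda)p+\lambda q$. If $y(p_\lambda)\le t$, then Lemma 3.1 and (2) give $y(p_\lambda)=y(p)$. The continuous function $\lambda\mapsto y(p_\lambda)$ thus takes values in $\{y(p)\}\cup(t,1]$ and starts at $y(p)$. It must be constant.

For sufficiency, take a rational $t\in(0,1)$ and an integer $m\ge3$. Apply Lemma 5.1 with $t_j=jt/m$ and $\delta=1/m$. Let $S$ be a convex combination of all these scores with positive weights. By lower semicontinuity, a law whose order exceeds $t$ is safe for all large $m$. Hence $D(p,q)=0$ implies $p\wedge T=q\wedge T$ for $T=\max\{y(p),y(q)\}$. If the two orders differed, the smaller would be below $T$, contradicting (N). □

For a continuous monotone rule, the map $t\mapsto y(p\wedge t)$ is continuous and nondecreasing. Its largest fixed point is $h^+(p)$. Its smallest is $h^-(p)=\min\{t:y(p\wedge t)\le t\}$.

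**Corollary 5.3 (Monotone rules).** *Let $y$ be continuous and monotone.*

*(i) Under some proper sales score, every optimal report agrees with $p$ below $h^-(p)$. When the fixed point is unique, Theorem 4.1 is therefore exact.*

*(ii) An identifying score exists if and only if the rule never spirals down, that is, $y(p\wedge y(p))=y(p)$ for all $p$.*

*Proof.* The rule $h^-$ is nonanticipating by its definition. It is lower semicontinuous because $\{(p,t):y(p\wedge t)\le t\}$ is closed. Monotonicity gives $h^-\le y$. An identifying score for $h^-$ is thus a sales score for $y$, which proves (i).

For (ii), condition (N) gives $y(p\wedge t)=y(p)$ for $t>y(p)$, and we let $t\downarrow y(p)$. The case $y(p)=1$ is immediate.

Conversely, suppose the rule never spirals down. Let $q\wedge t=p\wedge t$ with $y(p),y(q)\le t$. Then $y(q)\ge y(q\wedge y(p))=y(p)$, and symmetry gives equality. The mixture argument in Theorem 5.2 now yields (N). □

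## 6 THE STRENGTH OF BOUNDED INCENTIVES

Measure the error of a report by $\operatorname{err}(p,q)=\|F_p-F_q\|_T^2$, where $T=\max\{y(p),y(q)\}$. Define
$$\sigma_y(\eta)=\sup_S\ \inf\{D(p,q):\operatorname{err}(p,q)\ge\eta\},\tag{8}$$
where $S$ ranges over proper sales scores with values in $[0,1]$. Its reciprocal is the payment range needed to make every error of size $\eta$ cost one unit. With an uncensored audit, the CRPS has regret $\|F_p-F_q\|_1^2$, so a range of $1/\eta$ suffices.

**Theorem 6.1 (Worst-case incentive strength).** *There are absolute constants $c,C,\eta_0>0$ such that the following hold for every $L\ge2$.*

*(i) Every $L$-Lipschitz nonanticipating rule satisfies*
$$\sigma_y(\eta)\ge\exp\big(-CL\log(1/\eta)\log(L/\eta)\big)\qquad\text{for all }\eta\le\eta_0.$$

*(ii) Some monotone $L$-Lipschitz nonanticipating rule satisfies*
$$\sigma_y(\eta)\le\exp\big(-cL\log^2(1/\eta)\big)\qquad\text{for all }\eta\le\eta_0.$$

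*For $\eta\le\min\{\eta_0,1/L\}$, the worst-case strength is therefore $\exp(-\Theta(L\log^2(1/\eta)))$.*

The two logarithms have separate sources. A stage can safely cover a fraction of order $1/L$ of the remaining distance to the order, so about $L\log(1/\eta)$ stages are needed. Each stage can then weaken all later incentives by a power of $\eta$. Part (ii) shows that no score avoids this compounding. Appendix B proves both bounds.

One stage suffices when mixing two forecasts never raises the order above both original orders. Call such a rule *quasiconvex*.

**Proposition 6.2 (Polynomial strength under quasiconvexity).** *Every quasiconvex $L$-Lipschitz nonanticipating rule with $L\ge1$ satisfies $\sigma_y(\eta)\ge c\,\eta^{7/2}L^{-3/2}$ for $\eta\le1$, where $c>0$ is an absolute constant.*

**Limitations.** The results concern one item, bounded demand, and a risk-neutral forecaster. The impossibility results use the full class of demand laws, and a parametric restriction can evade them. Necessity in Theorem 5.2 is not claimed for discontinuous rules. When $h^-(p)<h^+(p)$, we do not determine what is verifiable between the two levels. For fixed $\eta$ and large $L$, the exponents in Theorem 6.1 differ by a factor of order $\log L$. Costs that couple the order to unobserved demand, including the quadratic plan cost of Anonymous (2026), cannot be compensated from sales and are not covered.

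## 7 CONCLUSION

Sales can reveal a part of the demand law that no proper score can elicit. For affine protocols, elicitation stops at the spiral-down limit, and extending it requires an explicit amount of additional authority. For general continuous rules, everything observed can be elicited exactly when the order is a stopping time. An independent audit remains valuable even then, because it can reduce the required payment range from superpolynomial to linear in $1/\eta$. A natural next question is the corresponding characterization for several items sharing one capacity constraint.

## A THE STAGED SCORE

### A.1 Two elementary facts

If $\|F_p-F_q\|_t^2<\delta^3$, then
$$F_q(s)\le F_p(s+\delta)+\delta\qquad\text{for all }s\le t-\delta,\tag{9}$$
and likewise with $p$ and $q$ exchanged. Indeed, a violation would make $F_q-F_p>\delta$ throughout $[s,s+\delta]\subseteq[0,t]$. For $t=1$ this gives $d(p,q)\le\delta$.

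Define the *splice* of $q$ and $a$ at $t$ as the law $\tilde q$ with
$$F_{\tilde q}(s)=\begin{cases}F_q(s),&s\le t,\\ \max\{F_q(t),F_a(s)\},&s>t.\end{cases}$$
Since $\tilde q\wedge t=q\wedge t$, condition (N) gives
$$y(\tilde q)\ge t\quad\Longrightarrow\quad y(q)\ge t.\tag{10}$$

### A.2 Proof of Lemma 5.1

If no law is safe, use a constant score. Otherwise partition the safe laws according to the numbers $k_j\in\delta\mathbb Z$ with $k_j\le F_a(t_j)<k_j+\delta$ for $j=1,\dots,m$. There are at most $(1+1/\delta)^m\le\delta^{-2m}$ nonempty classes. We construct a score for one class $\mathcal A$ and then average.

**The menu.** Let $r_j(p)=\inf_{a\in\mathcal A}\|F_p-F_a\|_{t_j}^2$, so that $r_0=0$. Define
$$g_j(p)=k_j+2\delta-F_p(t_j)+\delta\|F_p\|_{t_j}^2-\delta^{-4}r_{j-1}(p),\qquad J_l=\sum_{j=1}^l\delta^{5j}g_j,$$
with $J_0=0$. Moving each distance penalty to the preceding stage gives, for $l\ge1$,
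$$J_l(p)=\sum_{j=1}^l\delta^{5j}\big(k_j+2\delta-F_p(t_j)\big)+\sum_{j=1}^{l-1}\delta^{5j+1}\big(\|F_p\|_{t_j}^2-r_j(p)\big)+\delta^{5l+1}\|F_p\|_{t_l}^2.\tag{11}$$
Let $\mathcal K_j$ be the closure of $\{F_a:a\in\mathcal A\}$ in $L^2[0,t_j]$. It is compact by Helly's selection theorem, and
$$\|F_p\|_{t_j}^2-r_j(p)=\max_{f\in\mathcal K_j}\int_0^{t_j}(2F_pf-f^2).\tag{12}$$

A contract of length $l\ge1$ specifies $f_j\in\mathcal K_j$ for $j<l$ and any measurable $f_l:[0,t_l]\to[0,1]$. It pays
$$\pi(R)=\sum_{j=1}^l\delta^{5j}\Big[k_j+2\delta-\mathbf 1\{R<t_j\}+\delta\int_0^{t_j}\big(2f_j(s)\mathbf 1\{R<s\}-f_j(s)^2\big)ds\Big].$$
The contract of length zero pays nothing. Each bracket has absolute value at most $2$, so $|\pi|\le1/2$. By (11) and (12),
$$\mathbb E_p\pi\le J_l(p)-\delta^{5l+1}\|F_p-f_l\|_{t_l}^2.\tag{13}$$

Assign to report $q$ a length $l\in\{0,\dots,m\}$ maximizing $J_l(q)$. For $j<l$, take $f_j$ to be a maximizer in (12) at $q$, and take $f_l=F_q$. A truthful report then earns $\max_lJ_l(p)$, and by (13) no report earns more. The loss $1/2-\pi$ is therefore proper and lies in $[0,1]$.

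**Sales settle the assigned contract.** A contract of length $l$ depends only on $\min\{R,t_l\}$. We must show that $y(q)\ge t_l$ whenever $q$ is assigned length $l\ge1$.

Maximality gives $g_l(q)\ge0$, and hence
$$F_q(t_l)\le k_l+3\delta,\qquad r_{l-1}(q)\le2\delta^4<\delta^3.$$
Choose $a\in\mathcal A$ with $\|F_q-F_a\|_{t_{l-1}}^2<\delta^3$. Let $\tilde q$ be the splice of $q$ and $a$ at $t_l$, and put $\varepsilon=t_l-t_{l-1}+3\delta$. We check that $d(a,\tilde q)\le\varepsilon$.

The upper inequality $F_{\tilde q}(s)\le F_a(s+\varepsilon)+\varepsilon$ follows from (9) when $s\le t_{l-1}-\delta$. For larger $s$ we have $s+\varepsilon\ge t_l$, and
$$F_{\tilde q}(s)\le\max\{F_a(t_l)+3\delta,\ F_a(s)\}\le F_a(s+\varepsilon)+\varepsilon.$$
The lower inequality $F_{\tilde q}(s)\ge F_a(s-\varepsilon)-\varepsilon$ follows from (9) when $s\le t_{l-1}$, and from the definition of the splice when $s>t_l$. For $s\in(t_{l-1},t_l]$,
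$$F_{\tilde q}(s)\ge F_q(t_{l-1})\ge F_a(t_{l-1}-\delta)-\delta\ge F_a(s-\varepsilon)-\varepsilon.$$
Safety of $a$ now gives $y(\tilde q)\ge t_l$, and (10) gives $y(q)\ge t_l$.

**Regret.** Every $a\in\mathcal A$ has $g_j(a)\ge\delta$ for all $j$, so it is assigned length $m$. Suppose $p$ or $q$ lies in $\mathcal A$.

If $q$ is assigned length $m$, then (13) gives $D(p,q)\ge\delta^{5m+1}\|F_p-F_q\|_{t_m}^2$. If $q$ is assigned length $l<m$, then $p\in\mathcal A$ and $D(p,q)\ge J_m(p)-J_l(p)\ge\delta^{5m+1}$, which implies the same bound.

Averaging over classes loses a factor of at most $\delta^{-2m}$. Since $7m+1\le8m$, this proves (7). □

## B INCENTIVE-STRENGTH PROOFS

### B.1 Proof of Theorem 6.1(i)

Put $\varepsilon=\eta/4$, $\delta=\varepsilon/(6L)$, and $\lambda=1+1/(2L)$. Fix a positive multiple $t$ of $\varepsilon$ with $T:=t+\varepsilon\le1$. Let $m$ be the least integer with $T\lambda^{-m}\le\varepsilon$. Then $1\le m\le1+3L\log(1/\varepsilon)$.

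Set $t_j=T(1-\lambda^{-j})$ for $j<m$, and $t_m=t$. Both $t_j-t_{j-1}$ and $3\delta$ are at most $(T-t_j)/(2L)$. By the Lipschitz property, every law with order at least $T$ is safe.

Average the scores of Lemma 5.1 over the at most $1/\varepsilon$ choices of $t$. If $\operatorname{err}(p,q)\ge\eta$, then $M=\max\{y(p),y(q)\}\ge4\varepsilon$, and some choice satisfies $M-2\varepsilon<t\le M-\varepsilon$. For this $t$, one of the two laws is safe and $\|F_p-F_q\|_t^2\ge\eta/2$. Therefore
$$D(p,q)\ge\frac{\eta^2}{8}\Big(\frac{\eta}{24L}\Big)^{8+24L\log(4/\eta)}.\qquad\square$$

### B.2 Proof of Theorem 6.1(ii)

**The rule.** Let $\theta=L/(L+2)$. For $j\ge0$, define
$$t_j=1-\frac{\theta^j}{20},\qquad\rho_j=\frac{t_{j+1}-t_j}{2},\qquad K_j=\lfloor\theta^{-j/2}\rfloor,\qquad N_j=2K_j+3,$$
and put $b_j=\sum_{i<j}2N_i\rho_i$ and $c_j=b_j+N_j\rho_j$. Direct calculation, using $N_i\le5\theta^{-i/2}$, gives
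$$L\rho_j=1-t_{j+1},\qquad b_j\le\frac{1+\sqrt\theta}{4}\le\frac12.\tag{14}$$

Let $e(p;s,v)=\inf\{\varepsilon\ge0:F_p(s+\varepsilon)+\varepsilon\ge v\}$. This function of $p$ is monotone and $1$-Lipschitz. Define $y(p)$ as the minimum of $1$ and the infimum of the terms
$$t_{j+1}+L\max\big\{e(p;t_j,c_j-n\rho_j),\ e(p;t_j+\rho_j,c_j+n\rho_j)\big\}\tag{15}$$
over $j\ge0$ and odd $n\in[1,N_j]$.

The rule is monotone and $L$-Lipschitz. If a term is below $t$, both of its entries satisfy $s+e(p;s,v)<t$, so the term has the same value at every law agreeing with $p$ below $t$. This proves (N).

**A family of types.** Fix $m$. For $u\in\prod_{j<m}[0,N_j]$ and $z\in[0,1/2]$, let $p_{u,z}$ have distribution function
$$F(s)=\begin{cases}0,&s\le t_0,\\ c_j-u_j\rho_j,&t_j<s\le t_j+\rho_j,\quad j<m,\\ c_j+u_j\rho_j,&t_j+\rho_j<s\le t_{j+1},\quad j<m,\\ b_m+z,&t_m<s\le1.\end{cases}$$
This defines a law by (14), and the law is affine in $(u,z)$. It has two properties.

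(a) *If $u_j$ is an odd integer, the order is at most $t_{j+1}$.* Both entries of (15) vanish at $n=u_j$.

(b) *If every $u_j$ is an even integer and $z=0$, the order is $1$.* For $j<m$, the first entry of (15) is at least $\rho_j$ when $u_j>n$, and the second is at least $\rho_j$ when $u_j<n$. For $j\ge m$, the second is at least $\rho_j$ because $F\le b_m\le c_j$ on $[0,1]$. By (14), every term is at least $1$.

**Each stage weakens later incentives.** Take any proper sales score with values in $[0,1]$. Then $H(p_{u,z})$ is concave in $(u,z)$ and lies in $[0,1]$. We fix even values of $u_0,u_1,\dots$ in turn. Let $\omega_j$ be the oscillation of $H$ over the remaining coordinates once $u_0,\dots,u_{j-1}$ are fixed. Thus $\omega_0\le1$.

When $u_j=n$ is odd, (a) and Lemma 3.1 show that $H$ does not depend on the later coordinates. Call its value $\phi(n)$. For even $k\in\{4,6,\dots,2K_j+2\}$, concavity in $u_j$ gives
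$$\frac{\phi(k-1)+\phi(k+1)}2\ \le\ H\big|_{u_j=k}\ \le\ \phi(k-1)+\frac{\phi(k-1)-\phi(k-3)}2,$$
whatever the later coordinates are. This interval has length
$$\tfrac12\big[\phi(k-1)-\phi(k-3)\big]-\tfrac12\big[\phi(k+1)-\phi(k-1)\big].$$
The $K_j$ lengths telescope to a sum of at most $\omega_j$. Some even $u_j$ therefore gives $\omega_{j+1}\le\omega_j/K_j$. Since $K_j\ge\theta^{-j/2}/2$,
$$\omega_m\le2^m\theta^{m(m-1)/4}.$$

**A cheap misreport.** With this $u$, let $p=p_{u,0}$, $q=p_{u,1/4}$, and $p'=p_{u,1/2}$. Since $q$ is the midpoint of $p$ and $p'$,
$$D(p,q)\le D(p,q)+D(p',q)=2H(q)-H(p)-H(p')\le2\omega_m.$$
By (b), $y(p)=1$, so $\operatorname{err}(p,q)=(1-t_m)/16=\theta^m/320$.

Take $m=\lfloor(L/2)\log(1/(320\eta))\rfloor$. For $L\ge2$ we have $e^{-2/L}\le\theta\le e^{-1/L}$. Hence $\operatorname{err}(p,q)\ge\eta$, and
$$\sigma_y(\eta)\le2^{m+1}\exp\Big(-\frac{m(m-1)}{4L}\Big).$$
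For $\eta$ below an absolute constant, $m\ge(L/4)\log(1/\eta)$ and the right side is at most $\exp(-m^2/(8L))$. This proves (ii). □

### B.3 Proof of Proposition 6.2

Put $\varepsilon=\eta/4$ and $\kappa=(\varepsilon/L)^{3/2}$, and fix $t$ as in Appendix B.1. Let $X(p)=(F_p|_{[0,t]},F_p(t))\in L^2[0,t]\oplus\mathbb R$. The set $A=\{X(q):y(q)<t\}$ is convex by quasiconvexity. Thus $r(p)=\operatorname{dist}(X(p),A)$ is convex in $p$. If $A$ is empty, set $r\equiv1$.

We claim that $y(p)\ge t+\varepsilon$ implies $r(p)\ge\kappa$. Otherwise some $q$ has $y(q)<t$ and $\|X(q)-X(p)\|<\kappa$. The splice $\tilde q$ of $q$ and $p$ at $t$ satisfies
$$\|F_{\tilde q}-F_p\|_1^2\le\|X(q)-X(p)\|^2<(\varepsilon/L)^3.$$
By (9), $d(\tilde q,p)\le\varepsilon/L$, so $y(\tilde q)\ge t$. This contradicts (10).

Define $J(p)=r(p)+\frac\kappa2(\|F_p\|_t^2-1)$. If $J(q)\le0$, pay zero. Otherwise pay
$$r(q)+\langle\nu,X(\delta_R)-X(q)\rangle+\frac\kappa2\Big(\int_0^t\big(2F_q(s)\mathbf 1\{R<s\}-F_q(s)^2\big)ds-1\Big),$$
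where $\delta_R$ is the point mass at $R$ and $\nu$ is a subgradient of the distance at $X(q)$, with $\|\nu\|\le1$. In this case $r(q)>0$, so $y(q)\ge t$ and sales settle the payment. Every payment has absolute value at most $4$.

A truthful report earns $J(p)_+$. A report with $J(q)>0$ earns at most $J(p)-\frac\kappa2\|F_p-F_q\|_t^2$. The scheme is therefore proper.

By the claim, any law with order at least $t+\varepsilon$ has $J\ge\kappa/2$. Hence the regret is at least $\frac\kappa2\|F_p-F_q\|_t^2$ whenever $\max\{y(p),y(q)\}\ge t+\varepsilon$. Rescale to a loss in $[0,1]$ and average over $t$ as in Appendix B.1. This gives
$$\sigma_y(\eta)\ge\frac{\varepsilon\kappa\eta}{32}=2^{-10}\eta^{7/2}L^{-3/2}.\qquad\square$$
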